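# Learning Shallow Networks by Randomized Nonsymmetric Kernels with Data Dependent Spaces: The Optimal Distribution-Free Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast a kernel expansion centered at $m$ sample points can learn when the kernel may be chosen freely and the marginal distribution is unknown. For least-square regression on $[-1,1]^n$, $n\ge3$, with bounded outputs and targets in the variation ball of shallow ReLU$^k$ networks, $k\ge1$, we show that the best learning exponent is
$$\min\Big\{\frac{2k}{n-2},\ \frac{2k+1}{n},\ \frac{n+2k+1}{2n+2k+1}\Big\}.$$
Kernels may depend on $m$ and on one auxiliary random number per center. The lower bound holds for every kernel and every way of choosing the coefficients. The $\ell^1$-regularization scheme with an explicit nonsymmetric kernel attains it up to an arbitrarily small power of $m$, and up to a constant when $n>4k+2$. In the latter case the rate is $m^{-2k/(n-2)}$, slower than any dimension bound for a fixed marginal distribution predicts. For marginal densities with a prescribed bound on their variation, the kernel can be taken deterministic and smooth.

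*Key words and phrases:* Learning theory, nonsymmetric kernel, data dependent hypothesis space, hypothesis error, distribution-free learning rate.

## 1. Introduction

Let $X=[-1,1]^n$ with $n\ge3$, let $M\ge1$, and let $\rho$ be a Borel probability measure on $X\times[-M,M]$ with marginal distribution $\rho_X$. From an independent sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ we wish to estimate the regression function $f_\rho(x)=\mathbb E(y\mid x)$. An estimate $f$ is judged by its excess least-square error $\|f-f_\rho\|_\rho^2$, where $\|\cdot\|_\rho$ is the norm of $L^2_{\rho_X}$.

Kernel methods look for $f$ in a space that has one generator for each sample point. We allow the generators to be randomized, so that random feature methods [15] are covered too.

**Definition 1.** A *kernel* is a Borel function $K:X\times X\times[0,1]\to\mathbb R$ each of whose *sections* $K_{t,\omega}=K(\cdot,t,\omega)$ is bounded. It is *deterministic* if it does not depend on $\omega$. No symmetry is required.

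Draw $\omega_1,\dots,\omega_m$ uniformly from $[0,1]$, independently of each other and of the sample. All probabilities below include these variables. The data dependent hypothesis space is
$$\mathcal F_{\mathbf z}=\Big\{f_\alpha=\sum_{i=1}^m\alpha_iK_{x_i,\omega_i}:\ \alpha\in\mathbb R^m\Big\}.\tag{1.1}$$
The $\ell^1$-regularization scheme returns $f_{\mathbf z,\lambda}=f_\alpha$, where $\alpha$ is any minimizer of
$$\mathcal E_{\mathbf z}(f_\alpha)+\lambda|\alpha|_1,\qquad \mathcal E_{\mathbf z}(f)=\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2.\tag{1.2}$$

Since the centers in (1.1) are dictated by the sample, the analysis of (1.2) involves a *hypothesis error*, introduced by Wu and Zhou [20]. Xiao and Zhou [21] carried out this analysis for deterministic nonsymmetric kernels. They assumed that balls of radius $r$ have $\rho_X$-measure at least $cr^\tau$ (condition $L_\tau$). For Lipschitz kernels and $\tau=n$ they obtained the rate $m^{-1/(3n+3)}$ up to a logarithm, attributed its slowness to the hypothesis error, and proposed to study how far that error can be reduced.

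Faster rates were proved in [16, 6, 17]. There the kernel is given, and the assumption on $f_\rho$ is expressed through that kernel and $\rho_X$. Such results do not say whether the hypothesis error is a defect of a particular kernel or a cost of every space (1.1).

To decide this, we fix the class of targets, leave the marginal distribution arbitrary, and optimize over all kernels and all algorithms. We use the variation ball of shallow networks [2, 18, 14]. It is an $\ell^1$-hull of the kind used in [21], generated by a nonsymmetric function of an input and a parameter.

**Definition 2.** Let $k\ge1$ be an integer and $\sigma(s)=\max\{s,0\}^k$. Let $\Lambda=\{(w,b)\in\mathbb R^n\times\mathbb R:|w|_\infty=1,\ |b|\le n\}$, and write $\theta(x)=w\cdot x-b$ for $\theta=(w,b)$. The class $\mathcal B$ consists of the functions
$$f(x)=\int_\Lambda\sigma(\theta(x))\,d\nu(\theta),\qquad x\in X,\tag{1.3}$$
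where $\nu$ is a signed measure of total variation at most $1$. We denote by $\mathcal M$ the set of all $\rho$ with $f_\rho\in\mathcal B$.

Our main result is stated in terms of
$$\Theta_1=\frac{2k}{n-2},\qquad\Theta_2=\frac{2k+1}{n},\qquad\Theta_3=\frac{n+2k+1}{2n+2k+1},\qquad\Theta=\min\{\Theta_1,\Theta_2,\Theta_3\}.$$

**Theorem 1.** *Let $n\ge3$, $k\ge1$, $M\ge1$ and $0<\delta<1$.*

*(a) For every $m$, every kernel and every measurable algorithm with output $f_{\mathbf z}\in\mathcal F_{\mathbf z}$, there is some $\rho\in\mathcal M$ such that, with probability at least $1-\delta$,*
$$\|f_{\mathbf z}-f_\rho\|_\rho^2\ge c\,m^{-\Theta}.$$
*Here $c>0$ depends only on $n,k,\delta$, and $\rho_X$ has a density bounded below by $2^{-n-1}$.*

*(b) Let $\varepsilon>0$. For each $m\ge m_0(n,k,M,\delta,\varepsilon)$ there is a bounded kernel, depending only on $m,n,k,\varepsilon$, such that for $\lambda=m^{\varepsilon/2-\Theta}$ and every $\rho\in\mathcal M$, with confidence $1-\delta$,*
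$$\|f_{\mathbf z,\lambda}-f_\rho\|_\rho^2\le m^{\varepsilon-\Theta}.$$

*(c) Let $n>4k+2$, so that $\Theta=\Theta_1$. For each $m\ge m_0(n,k,M,\delta)$ there is a bounded kernel, depending only on $m,n,k$, such that for $\lambda=m^{-\Theta}$ and every $\rho\in\mathcal M$, with confidence $1-\delta$,*
$$\|f_{\mathbf z,\lambda}-f_\rho\|_\rho^2\le C\delta^{-1}m^{-\frac{2k}{n-2}},$$
*where $C$ depends only on $n,k,M$.*

The kernels in (b) and (c) use the variables $\omega_i$. Under a mild restriction on the marginal distribution these can be removed, and (1.2) becomes exactly the algorithm of [21]. Let $\mathcal M_B$ consist of those $\rho\in\mathcal M$ whose marginal has a Lebesgue density $p$ of bounded variation with $\int|\nabla p|\le B$ over the interior of $X$.

**Theorem 2.** *For all sufficiently large $m$ and every finite $B\ge m^2$, Theorem 1 holds with $\mathcal M_B$ in place of $\mathcal M$, and the kernels in (b) and (c) can then be taken deterministic and $C^\infty$ on $X\times X$. These kernels depend on $B$. The constants and the thresholds for $m$ do not.*

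Both theorems are proved in Section 7. Comparing the three exponents shows that $\Theta=\Theta_3$ for $n\le\frac{1+\sqrt5}2(2k+1)$, that $\Theta=\Theta_1$ for $n\ge4k+2$, and that $\Theta=\Theta_2$ in between. For the usual ReLU this gives the following.

**Corollary 1.** *For $k=1$, the optimal exponent in the sense of Theorem 1 is*
$$\Theta=\begin{cases}(n+3)/(2n+3),& n=3,4,\\ 3/n,& n=5,6,\\ 2/(n-2),& n\ge7.\end{cases}$$

**Remark 1.** Two of the three obstructions are known. The exponent $\Theta_3$ is the statistical limit for arbitrary estimators. It follows from the entropy estimates of Siegel and Xu [18] by the method of [22]; see [14] for $k=1$. The exponent $\Theta_2$ comes from the Kolmogorov widths of the variation ball [18]. It is an instance of the standard lower bound for kernel methods, which fixes $\rho_X$ and uses only $\dim\mathcal F_{\mathbf z}\le m$ [2, 9, 19, 8].

To our knowledge the obstruction $\Theta_1$ is new, as is the fact that there is no further one. For $n>4k+2$ no dimension bound with a fixed marginal can detect it: by Lemma 5, each $\rho_X$ admits an $m$-dimensional space with squared error $O(m^{-\Theta_2})$. The obstruction is present without noise and under condition $L_\tau$ with $\tau=n$. So on $\mathcal B$ no kernel, however smooth, removes the hypothesis error.

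**Remark 2.** Data dependence nevertheless helps. If $K$ does not depend on the center $t$, the worst-case error is at least $cm^{-2k/(n-1)}$ by Proposition 3. For $n\ge4k+2$, scheme (1.2) is therefore polynomially better than every method with $m$ data independent random features.

**Remark 3.** Part (a) concerns outputs in $\mathcal F_{\mathbf z}$ itself, as in [21], and does not cover outputs that are truncated afterwards. We also leave open whether a deterministic kernel can attain $\Theta$ on all of $\mathcal M$, which contains atomic marginals.

The proof has two new ingredients. For the lower bound, samples from many different marginals are embedded in a single small pool of centers (Proposition 3). For the upper bound, a whole fan of ridge functions through a center is packed into one bounded section (Lemma 2).

Below, $C$ and $c$ denote positive constants that may change from line to line. They depend only on $n,k,M$ and on the parameter $\iota$ of Section 3. A subscript $\delta$ indicates further dependence on $\delta$.

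## 2. Error Decomposition

We adapt the decomposition of [20, 21]. It is convenient to absorb the regularization error into the hypothesis error.

**Definition 3.** For $R\ge1$, the *hypothesis error* and the *sample error* are
$$\mathcal P(\mathbf z,R)=\min_{|\alpha|_1\le R}\|f_\alpha-f_\rho\|_\rho^2,$$
$$\mathcal S(\mathbf z,R)=\sup_{|\alpha|_1\le R}\Big(\big|\mathcal E_{\mathbf z}(f_\alpha)-\mathcal E_{\mathbf z}(f_\rho)-\|f_\alpha-f_\rho\|^2_\rho\big|-\tfrac12\|f_\alpha-f_\rho\|_\rho^2\Big)_+.$$

**Lemma 1.** *If $\mathcal P(\mathbf z,R)\le\lambda R$ and $\mathcal S(\mathbf z,5R)\le\lambda R$, then $\|f_{\mathbf z,\lambda}-f_\rho\|_\rho^2\le9\lambda R$.*

*Proof.* The function $T(\alpha)=\mathcal E_{\mathbf z}(f_\alpha)-\mathcal E_{\mathbf z}(f_\rho)+\lambda|\alpha|_1$ is convex. For $|\alpha|_1\le5R$,
$$\tfrac12\|f_\alpha-f_\rho\|_\rho^2-\lambda R\le T(\alpha)-\lambda|\alpha|_1\le\tfrac32\|f_\alpha-f_\rho\|_\rho^2+\lambda R.$$
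If $\alpha^*$ attains $\mathcal P(\mathbf z,R)$, then $T(\alpha^*)\le\frac72\lambda R$. On the sphere $|\alpha|_1=5R$ we have $T\ge4\lambda R$. By convexity every minimizer of $T$ lies inside this sphere. The left inequality then gives $\frac12\|f_{\mathbf z,\lambda}-f_\rho\|_\rho^2\le\frac92\lambda R$. ∎

## 3. Constructing the Kernel

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and is supported in $[-1,1]$. Put
$$h_j=4n\,2^{-j},\qquad\psi(s)=\sigma(s)\big(\chi(s)-\chi(2s)\big).$$
Then $\psi$ is smooth, supported in $[\frac14,1]$, and $|\psi|\le1$. For integers $0\le J_0\le J$, telescoping gives
$$\sigma(s)=S(s)+\sum_{j=J_0}^Jh_j^k\,\psi(s/h_j)+\sigma(s)\chi(s/h_{J+1}),\qquad S(s)=\sigma(s)\big(1-\chi(s/h_{J_0})\big).\tag{3.1}$$

When $s=\theta(x)$, the $j$th term is supported on a slab of width about $2^{-j}$. A slab through a given center has $n-1$ direction parameters. We guess $n-2$ of them at random and let the last one run through all its values. After localization the resulting slabs have bounded overlap, so they can be added with random signs to form one bounded function. This is the source of the number $n-2$.

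**Lemma 2.** *For every $j\ge0$ there is a random $C^\infty$ function $Z_j:[-2,2]^n\to[-1,1]$, defined on a countable probability space, with the following property. For $|w|_\infty=1$ and $|\beta|\le2h_j$ there is a random variable $G_j=G_j(w,\beta)$ on the same space, Borel in $(w,\beta)$, such that for all $v\in[-2,2]^n$,*
$$\mathbb E[G_jZ_j(v)]=\psi\Big(\frac{w\cdot v+\beta}{h_j}\Big),\qquad\mathbb E|G_j|\le C(j+1),\qquad\mathbb EG_j^2\le C2^{j(n-2)}.\tag{3.2}$$

*Proof.* *Step 1: separating variables.* Let $T\in\mathbb R$ and $\xi\in[-1,1]^{n-1}$. Multiply the function $(u,u_0)\mapsto\psi(T+u\cdot\xi+u_0)$ on $\mathbb R^{n-1}\times\mathbb R$ by a fixed smooth cutoff that equals $1$ on $[-2,2]^n$ and is supported in $(-3,3)^n$. Expand the product on $[-\pi,\pi]^n$ in the orthogonal basis $e_\gamma(s)=\cos(\gamma\cdot s)+\sin(\gamma\cdot s)$, $\gamma\in\mathbb Z^n$.

Each derivative of the product is bounded uniformly in $(T,\xi)$, so the coefficients are uniformly $O((1+|\gamma|)^{-n-1})$. Let $c_\gamma$ be the probability weights proportional to $(1+|\gamma|)^{-n-1}$. Then
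$$\psi(T+u\cdot\xi+u_0)=\sum_\gamma c_\gamma\,e_\gamma(u,u_0)\,\Phi_\gamma(T,\xi),\qquad(u,u_0)\in[-2,2]^n,\tag{3.3}$$
where the $\Phi_\gamma$ are smooth, satisfy $|\Phi_\gamma|\le C$, and vanish for $|T|>4n$.

*Step 2: the random function.* Let $F$ be one of the $2n$ faces of $[-1,1]^n$. Write $v'\in\mathbb R^{n-1}$ for $v$ with the coordinate normal to $F$ deleted. Write $v_F$ for that coordinate, with the sign for which $w\cdot v=v_F+w'\cdot v'$ whenever $w\in F$. For $1\le q\le n-1$ define
$$A_{l,q}=\{v':|v'|_\infty<h_l,\ |v'_q|>h_l/4\}\quad(0\le l<j),\qquad A_{j,q}=\{v':|v'|_\infty<h_j\}.$$
These open sets cover $[-2,2]^{n-1}$. Let $\{\eta_{l,q}\}$ be a smooth partition of unity on that cube subordinate to them.

Choose $F$ and $q$ uniformly, $l\in\{0,\dots,j\}$ with probability proportional to $2^{-l/2}$, and $\gamma$ with probability $c_\gamma$, all independently. Given these, choose independent uniform integers $a_i\in[-2^{j-l},2^{j-l}]$ for the $n-2$ indices $i\ne q$. Choose also independent uniform signs $\zeta_s$ for the integers $|s|\le2^{j-l}$. Set
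$$Z_j(v)=\frac{\eta_{l,q}(v')}{C_0}\sum_{|a_q|\le2^{j-l}}\zeta_{a_q}\,\Phi_\gamma\Big(\frac{v_F}{h_j}+\frac{a\cdot v'}{h_l},\ \frac{v'}{h_l}\Big).$$

If $l<j$ and $v'\in A_{l,q}$, the first argument of $\Phi_\gamma$ moves by more than $\frac14$ when $a_q$ increases by one. So at most $32n+1$ terms are nonzero. If $l=j$, there are only three terms. Hence $|Z_j|\le1$ for a suitable $C_0=C_0(n,k)$.

*Step 3: the weight.* Given $w$, let $F(w)$ be the first face containing it, in some fixed order. For each $l$ write
$$2^{j-l}w'=a^{(l)}+u^{(l)},\qquad a^{(l)}\in\mathbb Z^{n-1},\quad u^{(l)}\in[0,1)^{n-1}.$$
Then $|a^{(l)}|_\infty\le2^{j-l}$, and with $F=F(w)$,
$$\frac{w\cdot v+\beta}{h_j}=\Big(\frac{v_F}{h_j}+\frac{a^{(l)}\cdot v'}{h_l}\Big)+u^{(l)}\cdot\frac{v'}{h_l}+\frac\beta{h_j}.\tag{3.4}$$

Say that a *match* occurs if $F=F(w)$ and $a_i=a_i^{(l)}$ for all $i\ne q$. The probability $P_l$ of a match together with prescribed values of $l$ and $q$ satisfies $P_l\ge c\,2^{-l/2}2^{-(j-l)(n-2)}$. Put
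$$G_j=C_0\,P_l^{-1}\,\zeta_{a_q^{(l)}}\,e_\gamma\big(u^{(l)},\beta/h_j\big)$$
if a match occurs, and $G_j=0$ otherwise.

Averaging $G_jZ_j(v)$ over the signs leaves only the term $a_q=a_q^{(l)}$. Averaging over the other variables and using (3.3) and (3.4) gives $\sum_{l,q}\eta_{l,q}(v')\,\psi((w\cdot v+\beta)/h_j)$. This proves the identity in (3.2). Finally $\mathbb E|G_j|\le\sqrt2C_0(n-1)(j+1)$, and since $n\ge3$,
$$\mathbb EG_j^2\le C\sum_{l=0}^jP_l^{-1}\le C2^{j(n-2)}\sum_{l\ge0}2^{-l(n-5/2)}\le C2^{j(n-2)}.\qquad∎$$

We now define the kernel. Let $J$ be the largest integer with $2^{J(n-2)}\le m$. The remaining parameters will be chosen in Section 7. They are a number $0<\iota<\frac12$, an integer $J_0\ge0$ with
$$2^{J_0}\le m^{(1-2\iota)/n},\tag{3.5}$$
and positive numbers $p_{J_0},\dots,p_J$ with sum $\frac12$. Note that (3.5) implies $J_0\le J$.

Put $\kappa=2^{-kJ_0}$ and $N=\lceil m^{(1-\iota)/n}\rceil$. Let $\Lambda_N=\Lambda\cap N^{-1}\mathbb Z^{n+1}$, a set with at most $Cm^{1-\iota}$ elements. Partition $X$ into congruent cubes of side at most $h_J/n$, and let $[t]$ be the center of the cube containing $t$.

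**Definition 4.** The section $K_{t,\omega}$ is

- with probability $\frac12$, the function $x\mapsto S(\theta(x))$, where $\theta$ is uniform on $\Lambda_N$;
- with probability $p_j$, the function $x\mapsto\kappa Z_j(x-[t])$, for $J_0\le j\le J$. In this case we say that $\omega$ has *level* $j$.

There are countably many outcomes, and their probabilities do not depend on $t$. We realize them by dividing $[0,1]$ into intervals.

## 4. Estimating the Hypothesis Error

In this section $K$ is the kernel of Definition 4. We treat the smooth part of (3.1) first.

**Lemma 3.** *Let $\theta\in\Lambda$. Then $S\circ\theta\in C_1\mathcal B$ with $C_1=C_1(n,k)$. Moreover, for $m\ge C$, the function $S\circ\theta$ is within uniform distance $C/m$ of a linear combination of the functions $S\circ\theta'$, $\theta'\in\Lambda_N$, whose coefficients have $\ell^1$-norm at most $C$ and are Borel in $\theta$.*

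*Proof.* The smooth function $S$ vanishes for $s\le h_{J_0}/2$ and equals $s^k$ for $s\ge h_{J_0}$. By scaling, the $L^1$-norm of $S^{(k+1)}$ does not depend on $J_0$. Taylor's formula gives
$$S(w\cdot x-b)=\frac1{k!}\int_0^\infty\sigma(w\cdot x-b-s)\,S^{(k+1)}(s)\,ds.$$
The integrand vanishes on $X$ when $b+s>n$. This proves the first claim.

Fix an integer $r>\max\{k,n/\iota\}$, so that $|S^{(r)}|\le C2^{rJ_0}$. The point $\theta$ lies in an $n$-dimensional box $F\times[-n,n]$. On this box, interpolate $\theta\mapsto S(\theta(x))$ by the tensor product Lagrange formula at $r^n$ neighboring points of $\Lambda_N$. The coefficients do not depend on $x$ and have $\ell^1$-norm at most $C$. By (3.5), the error is at most $C(2^{J_0}/N)^r\le Cm^{-\iota r/n}\le C/m$. ∎

For the other terms of (3.1) we use a dichotomy in place of condition $L_\tau$. A slab of small mass can be ignored, and a slab of large mass receives enough centers to be reconstructed from them. Put
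$$\tau_j=\Big(\frac{2^{j(n-2)}}{mp_j}\Big)^{1/2},\qquad\mathcal D=h_J^k+\sum_{j=J_0}^Jh_j^k\,\tau_j^{1/2}.\tag{4.1}$$
In the next lemma, $\mathbb E$ refers to independent $t\sim\rho_X$ and uniform $\omega$.

**Lemma 4.** *For every $\rho_X$ and $\theta\in\Lambda$ there is a function $g_\theta(t,\omega)$, jointly Borel in $(\theta,t,\omega)$ and zero unless $\omega$ has a level, such that*
$$\big\|(\sigma-S)\circ\theta-\mathbb E[g_\theta K_{t,\omega}]\big\|_\rho\le\mathcal D,\qquad\mathbb E|g_\theta|\le C(J_0+1),\qquad\kappa^2\,\mathbb Eg_\theta^2\le Cm\mathcal D^2.$$

*Proof.* Let $\mu_j=\rho_X\{t:|\theta(t)|\le h_j\}$, and call $j$ *heavy* if $\mu_j>\tau_j$. If $\omega$ has a heavy level $j$ and $|\theta(t)|\le h_j$, then $|\theta([t])|\le2h_j$, and we put
$$g_\theta(t,\omega)=\frac{h_j^k}{\kappa\,p_j\,\mu_j}\,G_j\big(w,\theta([t])\big).$$
Otherwise put $g_\theta=0$. Since $w\cdot(x-[t])+\theta([t])=\theta(x)$, Lemma 2 gives
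$$\mathbb E[g_\theta K_{t,\omega}(x)]=\sum_{j\text{ heavy}}h_j^k\,\psi(\theta(x)/h_j).$$
A term of (3.1) whose index is not heavy has $\|\cdot\|_\rho$-norm at most $h_j^k\tau_j^{1/2}$. The last term of (3.1) is at most $h_J^k$. This proves the first bound.

By (3.2),
$$\mathbb E|g_\theta|\le C\sum_{j\ge J_0}2^{-k(j-J_0)}(j+1)\le C(J_0+1),$$
and
$$\kappa^2\,\mathbb Eg_\theta^2\le C\sum_{j\text{ heavy}}\frac{h_j^{2k}2^{j(n-2)}}{p_j\mu_j}=Cm\sum_{j\text{ heavy}}\frac{h_j^{2k}\tau_j^2}{\mu_j}\le Cm\sum_jh_j^{2k}\tau_j\le Cm\mathcal D^2.\qquad∎$$

We pass from the expectation to the sample by Maurey's sampling argument, as in [2, 1, 15].

**Proposition 1.** *Let $0<\delta<1$, $m\ge C_\delta$ and $R\ge C\delta^{-1}(J_0+1)$. For every $\rho\in\mathcal M$, with confidence $1-\delta$,*
$$\mathcal P(\mathbf z,R)\le C\delta^{-1}\big(\mathcal D^2+m^{-2}\big).$$

*Proof.* Represent $f_\rho$ by (1.3), and write $f_\rho=f_1+f_2$ with $f_1=\int S\circ\theta\,d\nu(\theta)$.

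The probability that some $S\circ\theta'$, $\theta'\in\Lambda_N$, is missing from the $m$ sections is at most $Cm\exp(-cm^\iota)\le\delta/3$. If none is missing, Lemma 3 gives an element of $\mathcal F_{\mathbf z}$ within $C/m$ of $f_1$ whose coefficients have $\ell^1$-norm at most $C$.

By Minkowski's inequality, $g=\int g_\theta\,d\nu(\theta)$ satisfies the three bounds of Lemma 4 with $f_2$ in place of $(\sigma-S)\circ\theta$. Let $\alpha_i=g(x_i,\omega_i)/m$. Since $|gK_{t,\omega}|\le\kappa|g|$, independence gives
$$\mathbb E\|f_\alpha-f_2\|_\rho^2\le\mathcal D^2+\frac{\kappa^2\,\mathbb Eg^2}{m}\le C\mathcal D^2,\qquad\mathbb E|\alpha|_1\le C(J_0+1).$$
Apply Markov's inequality to each of these with failure probability $\delta/3$, and add the approximants of $f_1$ and $f_2$. ∎

## 5. Estimating the Sample Error

We need a width estimate for $\mathcal B$ that holds for every measure. For Lebesgue measure it is proved in [18]. The use of combinatorial geometry to approximate ridge functions under general measures goes back to [11].

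We rely on Haussler's packing lemma ([7]; see [12, Chapter 5]). For any probability measure on $\mathbb R^n$ and $0<\tau\le1$, a family of half-spaces whose pairwise symmetric differences have measure greater than $\tau$ has at most $C\tau^{-n}$ members. The lemma is usually stated for finite point sets, and the general case follows by the law of large numbers.

**Lemma 5.** *For every probability measure $\mu$ on $X$ and every $d\ge1$, there is a subspace $V\subset L^2_\mu$ of dimension at most $d$ such that $\operatorname{dist}_{L^2_\mu}(f,V)\le Cd^{-\Theta_2/2}$ for all $f\in\mathcal B$.*

*Proof.* By Minkowski's inequality it suffices to treat $f=\sigma\circ\theta$. Fix a face $F$, normal to the $i$th coordinate vector $\mathbf e_i$, and consider $\theta\in F\times[-n,n]$. Put $H_\theta=\{x\in\mathbb R^n:\theta(x)>0\}$.

Let $\mu_0$ be the average of the uniform probability measures on the $n$ segments $\{\mathbf e+s\mathbf e_i:|s|\le n+1\}$, where $\mathbf e$ is $0$ or one of the other coordinate vectors. The boundary of $H_\theta$ crosses these segments at $s=\pm(b-w\cdot\mathbf e)$, with the sign fixed by $F$. Hence $\mu_0(H_\theta\triangle H_{\theta'})\ge c|\theta-\theta'|_\infty$.

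Take a maximal family of these half-spaces that is $\tau$-separated for $(\mu+\mu_0)/2$. It has at most $C\tau^{-n}$ members. For each $\theta$, some member $H_{\theta'}$ satisfies $\mu(H_\theta\triangle H_{\theta'})\le2\tau$ and $|\theta-\theta'|_\infty\le C\tau$.

The difference $\sigma(\theta(x))-\theta(x)^k\mathbf 1_{H_{\theta'}}(x)$ vanishes outside $H_\theta\triangle H_{\theta'}$. At points of $X$ in this set, $|\theta(x)|\le|\theta(x)-\theta'(x)|\le C\tau$. So the difference has $L^2_\mu$-norm at most $C\tau^{k+1/2}$.

Let $V$ be spanned by the products of polynomials of degree at most $k$ with the indicators of the chosen half-spaces, over all faces. Then $\dim V\le C\tau^{-n}$. Take $\tau=(C/d)^{1/n}$, or $V=\{0\}$ if this number exceeds $1$. ∎

The next proof combines three known devices: a double sample for data dependent classes [3], symmetrization with a quadratic offset [10], and projection of a dictionary onto a small subspace [4].

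**Proposition 2.** *Suppose each section of a kernel either belongs to $C_1\mathcal B$ or is bounded in absolute value by $\kappa\le1$. Then for $\rho\in\mathcal M$, $R\ge1$ and $m\ge2$,*
$$\mathbb E\,\mathcal S(\mathbf z,R)\le CR^2\big(m^{-\Theta_3}+\kappa m^{-1/2}\big)\sqrt{\log m}.$$

*Proof.* Write $P$ and $P_m$ for integration against $\rho$ and against the empirical measure. Let $\mathcal U$ be $2R$ times the absolutely convex hull of $f_\rho$ and the $m$ sections. It contains $0$ and every $u=f_\alpha-f_\rho$ with $|\alpha|_1\le R$.

Put $\ell_u(x,y)=u(x)^2-2(y-f_\rho(x))u(x)$. Then $P\ell_u=Pu^2$, and $P_m\ell_u=\mathcal E_{\mathbf z}(f_\alpha)-\mathcal E_{\mathbf z}(f_\rho)$ for $u=f_\alpha-f_\rho$. Consider the four nonnegative random variables
$$Y=\sup_{u\in\mathcal U}\Big\{\pm(P_m-P)g_u-\tfrac18(P_m+P)u^2\Big\},\qquad g_u=\ell_u\ \text{ or }\ g_u=u^2,$$
and let $Y^*$ be their maximum. The case $g_u=u^2$ gives $(P_m+P)u^2\le\frac{16}7Pu^2+\frac87Y^*$. The case $g_u=\ell_u$ then gives $|(P_m-P)\ell_u|\le\frac27Pu^2+\frac87Y^*$. So $\mathcal S(\mathbf z,R)\le2Y^*$, and it suffices to bound each $\mathbb EY$.

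Take independent copies $(x_i',y_i',\omega_i')$. By Jensen's inequality, replacing $P$ by their empirical measure can only increase $\mathbb EY$. Next enlarge $\mathcal U$ to the corresponding hull $\mathcal U'$ of $f_\rho$ and all $2m$ sections. This class is unchanged when a triple is exchanged with its copy. Hence, with independent uniform signs $\zeta_i$,
$$\mathbb EY\le\frac2m\,\mathbb E\sup_{u\in\mathcal U'}\sum_{i=1}^m\Big\{\zeta_ig_u(x_i,y_i)-\tfrac18u(x_i)^2\Big\}.$$

Condition on both samples. On $\mathcal U'$, the quantity $g_u(x_i,y_i)$ is an $L$-Lipschitz function of $u(x_i)$ with $L=CR$. We may therefore replace it by $Lu(x_i)$, one index at a time, as in [13]. Indeed, if $A(u)$ collects all other terms, the average over $\zeta_i$ equals
$$\tfrac12\sup_{u,\tilde u}\{A(u)+A(\tilde u)+g_u(x_i,y_i)-g_{\tilde u}(x_i,y_i)\}.$$
The last difference is at most $L|u(x_i)-\tilde u(x_i)|$, and the absolute value can be dropped by symmetry in $u$ and $\tilde u$.

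Now identify each function with the vector of its values at $x_1,\dots,x_m$. Apply Lemma 5 to the empirical measure of these points. It gives an orthogonal projection $\Pi$ in $\mathbb R^m$ of rank at most $d$ such that each of the $2m+1$ generators $\phi$ of $\mathcal U'$ satisfies
$$|\phi-\Pi\phi|_2\le\sqrt m\,\big(Cd^{-\Theta_2/2}+\kappa\big).$$
For $u\in\mathcal U'$,
$$L\,\zeta\cdot u-\tfrac18|u|_2^2\le2L^2|\Pi\zeta|_2^2+2LR\max_\phi|\zeta\cdot(\phi-\Pi\phi)|.$$
We have $\mathbb E|\Pi\zeta|_2^2\le d$. The expected maximum is at most $\sqrt{2\log(4m+2)}\,\max_\phi|\phi-\Pi\phi|_2$. Thus
$$\mathbb EY\le CR^2\Big(\frac dm+\big(d^{-\Theta_2/2}+\kappa\big)\sqrt{\frac{\log m}m}\Big).$$
The choice $d=\lceil m^{n/(2n+2k+1)}\rceil$ completes the proof. ∎

## 6. Bounding the Error from Below

In this section the kernel is arbitrary, and constants depend only on $n$ and $k$ unless marked by $\delta$. Let $U$ be the uniform probability measure on $X$. With $r=n+k+1$, put
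$$\varphi(s)=2^{-r}\sum_{i=0}^r(-1)^i\binom ri\sigma(s-i/r).$$
This function is nonzero, supported in $[0,1]$ and bounded by $1$. It is an $n$th difference of a continuous function with compact support. Hence $|\widehat\varphi(s)|\le C\min\{1,|s|^n\}$, and in particular
$$|\widehat\varphi(s)|^2\le C|s|^{n-1}.\tag{6.1}$$

Let $0<h\le\frac14$. Here $\theta=(w,b)$ will be uniformly distributed on $\{|w|_2=1\}\times[-\frac14,\frac14]$. Define
$$\varphi_\theta(x)=\varphi(\theta(x)/h),\qquad X_\theta=\{x\in X:0\le\theta(x)\le h\}.$$
By the homogeneity of $\sigma$, we have $h^k\varphi_\theta\in\mathcal B$. Hyperplanes within distance $\frac12$ of the origin cut $X$ in sets of area between $c$ and $C$. Therefore
$$ch\le\|\varphi_\theta\|_{L^2_U}^2\le U(X_\theta)\le Ch.\tag{6.2}$$

The following Fourier estimate is of a kind familiar in geometric discrepancy [12].

**Lemma 6.** *If $\Pi_V$ is the orthogonal projection onto a finite dimensional subspace $V\subset L^2_U$, then*
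$$\mathbb E_\theta\|\Pi_V\varphi_\theta\|^2_{L^2_U}\le Ch^{n+1}\dim V.$$

*Proof.* Extend $u\in L^2_U$ by zero to $\mathbb R^n$. For fixed $w$, the Fourier transform of $b\mapsto\int u\varphi_\theta\,dx$ has modulus $h|\widehat\varphi(hs)||\widehat u(sw)|$. Plancherel's theorem, (6.1) and polar coordinates give
$$\mathbb E_\theta\langle u,\varphi_\theta\rangle_{L^2_U}^2\le Ch^{n+1}\int_{|w|_2=1}\int_{\mathbb R}|\widehat u(sw)|^2|s|^{n-1}\,ds\,dw\le Ch^{n+1}\|u\|_{L^2_U}^2.$$
Now sum over an orthonormal basis of $V$. ∎

To go beyond $\Theta_2$, we put half of the marginal mass on the slab $X_\theta$. Marginals concentrated near a hyperplane were used in [5] against kernel classifiers of bounded norm. Here the coefficients are unrestricted, and the sample reveals the slab, so Lemma 6 does not apply to $V=\mathcal F_{\mathbf z}$. We place $\mathcal F_{\mathbf z}$ inside a larger space that is independent of $\theta$.

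**Proposition 3.** *Let $m\ge1$ and $0<\delta<1$. For every kernel there are $f\in\mathcal B$ with $|f|\le1$ and a marginal $\rho_X\ge U/2$ with a density such that, with probability at least $1-\delta$,*
$$\inf_{u\in\mathcal F_{\mathbf z}}\|u-f\|_\rho^2\ge c_\delta\,m^{-\min\{\Theta_1,\Theta_2\}}.$$
*If the kernel does not depend on $t$, the same statement holds with the exponent $2k/(n-1)$.*

*Proof.* *The exponent $\Theta_1$.* Let
$$\mu_\theta=\tfrac12U+\tfrac12U(\,\cdot\mid X_\theta).$$
Its density $\varrho_\theta$ with respect to $U$ is constant on $X_\theta$. By (6.2), $\frac12\le\varrho_\theta\le D:=C/h$ and $\|\varphi_\theta\|^2_{L^2_{\mu_\theta}}\ge c$.

Independently of $\theta$, draw independent triples $(t_i,\omega_i,s_i)$, $i\ge1$, uniformly from $X\times[0,1]^2$. Accept the index $i$ if $s_i\le\varrho_\theta(t_i)/D$. Given $\theta$, the first $m$ accepted pairs $(t_i,\omega_i)$ are independent, each with the product law of $\mu_\theta$ and the uniform measure. We use them to realize $\mathcal F_{\mathbf z}$ for the marginal $\mu_\theta$.

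The expected number of trials is $mD$. So with probability at least $1-\delta/2$,
$$\mathcal F_{\mathbf z}\subset V:=\operatorname{span}\{K_{t_i,\omega_i}:i\le2mD/\delta\}.$$
The space $V$ does not depend on $\theta$. By Lemma 6 and Markov's inequality, with probability at least $1-\delta/2$,
$$\|\Pi_V\varphi_\theta\|^2_{L^2_U}\le C\delta^{-2}mDh^{n+1}.$$

Since $\varphi_\theta$ vanishes outside $X_\theta$ and $U\le2\mu_\theta$, every $u\in V$ satisfies
$$|\langle u,\varphi_\theta\rangle_{L^2_{\mu_\theta}}|\le D\,|\langle u,\Pi_V\varphi_\theta\rangle_{L^2_U}|\le\sqrt2\,D\,\|u\|_{L^2_{\mu_\theta}}\|\Pi_V\varphi_\theta\|_{L^2_U}.\tag{6.3}$$
Thus, with probability at least $1-\delta$, the projection of $\varphi_\theta$ onto $\mathcal F_{\mathbf z}$ in $L^2_{\mu_\theta}$ has squared norm at most
$$C\delta^{-2}mD^3h^{n+1}\le C\delta^{-2}mh^{n-2}.$$
Take $h=c_\delta m^{-1/(n-2)}$ with $c_\delta$ so small that this is at most half of $\|\varphi_\theta\|^2_{L^2_{\mu_\theta}}$. Then the squared distance from $h^k\varphi_\theta$ to $\mathcal F_{\mathbf z}$ is at least $ch^{2k}$.

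The probability so far includes the choice of $\theta$. By Fubini's theorem the same bound holds for some fixed $\theta$. We take $f=h^k\varphi_\theta$ and $\rho_X=\mu_\theta$.

*The exponent $\Theta_2$.* Take $\rho_X=U$ and apply Lemma 6 to $V=\mathcal F_{\mathbf z}$. With probability at least $1-\delta$, the projection of $\varphi_\theta$ has squared norm at most $C\delta^{-1}mh^{n+1}$. For $h=c_\delta m^{-1/n}$, it follows from (6.2) that the squared distance from $h^k\varphi_\theta$ to $\mathcal F_{\mathbf z}$ is at least $ch^{2k+1}$. Fix $\theta$ as before.

*Kernels independent of $t$.* Use $\mu_\theta$ again. Now $V=\mathcal F_{\mathbf z}$ is itself independent of $\theta$. By Lemma 6 and (6.3), the squared norm of the projection is at most $C\delta^{-1}mh^{n-1}$ with probability at least $1-\delta$. Take $h=c_\delta m^{-1/(n-1)}$ and conclude as in the first case. ∎

For completeness we derive the known statistical bound in our setting of bounded outputs.

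**Proposition 4.** *Let $m\ge1$ and $0<\delta<1$. For every measurable estimator $f_{\mathbf z}$ there is some $\rho\in\mathcal M$ with $\rho_X=U$ such that $\|f_{\mathbf z}-f_\rho\|_\rho^2\ge c_\delta m^{-\Theta_3}$ with probability at least $1-\delta$.*

*Proof.* All norms are those of $L^2_U$. Let $d=\lfloor ch^{-n}\rfloor$ with $c$ small. By Lemma 6 and (6.2), we can choose $\theta_1,\dots,\theta_d$ successively so that each $\varphi_{\theta_i}$ has squared distance at least $ch$ from the span of its predecessors. The parallelepiped $\{\sum_ia_i\varphi_{\theta_i}:|a_i|\le1\}$ then has $d$-dimensional volume at least $(ch)^{d/2}$.

The mean squared norm over the parallelepiped is at most $Cdh$. So a subset with at least half its volume lies in the ball of radius $\sqrt{2Cdh}$ about $0$. A ball of radius $s\sqrt{dh}$ has volume at most $(2\pi es^2h)^{d/2}$. For a small constant $s$, the subset therefore contains $2^d$ points that are $s\sqrt{dh}$-separated.

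Multiply these points by $h^k/d$. We obtain $2^d$ functions in $\mathcal B$, bounded by $1$, with squared norms at most $Ch^{2k+1}/d$ and squared mutual distances at least $ch^{2k+1}/d$.

For each such $f$, let $x\sim U$ and let $y\in\{-1,1\}$ have conditional mean $f(x)$. The Kullback–Leibler divergence of the sample from the sample for $f=0$ is at most $m\|f\|^2$. By Fano's inequality, any rule identifies a uniformly chosen $f$ with probability at most
$$\frac{Cmh^{2k+1}/d+\log2}{d\log2}.$$
This is at most $\delta$ for $h=c_\delta m^{-1/(2n+2k+1)}$ with $c_\delta$ small. Apply it to the rule that selects the function nearest to $f_{\mathbf z}$. For some $f$, with probability at least $1-\delta$, we get $\|f_{\mathbf z}-f\|^2\ge ch^{2k+1}/d\ge c_\delta m^{-\Theta_3}$. ∎

## 7. Deriving the Learning Rate

*Proof of Theorem 1.* Part (a) follows from Proposition 3, with $y=f(x)$, and Proposition 4.

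For (b) and (c) we use the kernel of Definition 4. By Lemmas 2 and 3, it is bounded and satisfies the assumption of Proposition 2. Let $R\ge C\delta^{-1}(J_0+1)$ and let $m$ be large. Apply Proposition 1 with $\delta/3$, and apply Markov's inequality to Proposition 2. With confidence $1-2\delta/3$,
$$\mathcal P(\mathbf z,R)\le\frac C\delta\big(\mathcal D^2+m^{-2}\big),\qquad\mathcal S(\mathbf z,5R)\le\frac{CR^2}\delta\big(m^{-\Theta_3}+\kappa m^{-1/2}\big)\sqrt{\log m}.\tag{7.1}$$

*Part (b).* Choose $\iota\in(0,\frac12)$ with $2\iota\Theta_2\le\varepsilon/4$. Let $J_0$ be the largest integer satisfying (3.5), and let all $p_j$ be equal. Then
$$h_j^{2k}\tau_j\le C\sqrt{\log m}\;2^{-2kj}\big(2^{j(n-2)}/m\big)^{1/2}.$$
The sequence $2^{-2kj}(2^{j(n-2)}/m)^{1/2}$ is geometric, so it is largest at $j=J$ or at $j=J_0$. At $j=J$ it is at most $Cm^{-\Theta_1}$. At $j=J_0$ it equals
$$2^{-(2k+1)J_0}\big(2^{J_0n}/m\big)^{1/2}\le Cm^{-(1-2\iota)\Theta_2}.$$
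Hence $\mathcal D^2\le C(\log m)^3m^{\varepsilon/4-\Theta}$.

Since $k\ge1$,
$$\Theta_3-\frac12=\frac{2k+1}{2(2n+2k+1)}\le\frac kn,$$
and so $\kappa m^{-1/2}\le Cm^{-1/2-(1-2\iota)k/n}\le Cm^{\varepsilon/4-\Theta_3}$.

Take $R=C\delta^{-1}\log m$. Both bounds in (7.1) are then at most $C_\delta(\log m)^3m^{\varepsilon/4-\Theta}$, which is less than $\lambda R$ for large $m$. Lemma 1 bounds the error by $9\lambda R$, and this is at most $m^{\varepsilon-\Theta}$ for large $m$.

*Part (c).* Take $\iota=\frac14$, $J_0=0$, and $p_j$ proportional to $2^{-(J-j)/2}$. Since $\frac{n-2}4-k\ge\frac14$,
$$h_j^k\tau_j^{1/2}\le C2^{-kJ}\,2^{-(J-j)\left(\frac{n-2}4-k-\frac18\right)}\le C2^{-kJ}2^{-(J-j)/8}.$$
Thus $\mathcal D^2\le Cm^{-\Theta_1}=C\lambda$. Take $R=C\delta^{-1}$ with $C$ so large that the first bound in (7.1) is at most $\lambda R$. Since $\Theta_1<\frac12<\Theta_3$, the second bound is also at most $\lambda R$ for large $m$. Lemma 1 gives the conclusion. ∎

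*Proof of Theorem 2.* The marginals used in Section 6 for part (a) are $U$ and the measures $\mu_\theta$ with $h=c_\delta m^{-1/(n-2)}$. Their densities have variation at most $C/h\le C_\delta m$, which is at most $B$ for large $m$. This proves (a) for $\mathcal M_B$.

For (b) and (c), we read the auxiliary variable off the fine position of the center. The section $K_{t,\omega}$ of Definition 4 is smooth in $x$. It depends on $t$ only through $[t]$, and on $\omega$ only through the interval that contains $\omega$.

Subdivide the cubes defining $[t]$ into congruent small cubes of side $s\le(Bm^2)^{-1}$. Let $\hat t\in[0,1]^n$ be the relative position of $t$ in its small cube. Choose a smooth function $\vartheta:[0,1]^n\to[0,1]$ that equals $1$ on a set of volume at least $1-m^{-2}$ and is compactly supported in finitely many of the open boxes $I\times(0,1)^{n-1}$. Here $I$ runs over the interiors of the intervals of Definition 4. Put
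$$\widetilde K(x,t)=\vartheta(\hat t\,)\,K(x,t,\hat t_1).$$
This is a finite sum of products of a smooth function of $x$ and a smooth function of $t$. It is therefore a deterministic $C^\infty$ kernel. It satisfies the assumption of Proposition 2, so the second bound in (7.1) holds for it with confidence $1-\delta/3$.

Let $\rho\in\mathcal M_B$ have marginal density $p$, and let $\bar p$ be obtained by averaging $p$ over each small cube. The Poincaré inequality gives $\|p-\bar p\|_{L^1}\le CsB\le Cm^{-2}$. Under $\bar p$, the variable $\hat t$ is uniform and independent of $[t]$, and $[t]$ has the same law as under $p$. It follows that, for a sample from $\rho_X$, the laws of the tuples
$$\big(\widetilde K(\cdot,x_i)\big)_{i=1}^m\qquad\text{and}\qquad\big(K_{x_i,\omega_i}\big)_{i=1}^m$$
differ by at most $C/m$ in total variation.

For fixed $\rho$, the hypothesis error is a function of this tuple alone. So the first bound in (7.1) holds for $\widetilde K$ with confidence $1-\delta/3-C/m$. For large $m$ both bounds hold with confidence $1-\delta$, and the rest of the proof of Theorem 1 applies without change. ∎
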